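\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{fact}{F}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hG}{\hat\Gamma_{n,p}}

\begin{document}

\begin{center}
{\Large\bf On the Limit Law of Autoregressive Estimates of the\\[4pt] Time Average Variance Constant}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The time average variance constant of a stationary sequence is often estimated by fitting an autoregression of order $p$ to $n$ observations and evaluating its spectral density at the origin. We determine the limit of the Yule--Walker estimate when $p\to\infty$ and $p/n\to b$, for every finite $b$. The sequence may be nonlinear; it is required to have a positive spectral density, a moment of order greater than two, and weak dependence. For $b>0$ the ratio of the estimate to the true value converges in distribution to a positive, non-degenerate functional of the Brownian bridge that depends only on $b$. For $b=0$ the ratio converges to one. Thus, among orders $p=O(n)$ that tend to infinity, the estimate is consistent exactly when $p=o(n)$, and every such order yields asymptotically exact confidence intervals for the mean.
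\end{abstract}

\noindent{\bf Keywords:} Autoregressive estimate, time average variance constant, fixed-$b$ asymptotics, steady-state simulation, orthogonal polynomials on the unit circle

\medskip
\noindent{\bf Short-title:} Limit law of the autoregressive TAVC estimate

\section{Introduction}

The mean $\bar X_n$ of $n$ observations from a weakly dependent stationary sequence satisfies
\[
\sqrt n(\bar X_n-\mu)\Longrightarrow N(0,\Gamma^2),
\]
where the time average variance constant (TAVC) $\Gamma^2$ is the spectral density at frequency zero. To turn this into a confidence interval, one can fit an autoregressive (AR) model of order $p$ and use its TAVC $\hG^2$ in place of $\Gamma^2$. This method has been used in steady-state simulation since the work of Fishman (\cite{Fishman}), and it is a standard tool for Markov chain Monte Carlo output (\cite{coda}).

When the covariances are known, Datta Gupta, Mazumdar and Glynn (\cite{DMG}) deduced from Baxter's inequality (\cite{Baxter}) that the TAVC of the AR approximation tends to $\Gamma^2$, provided that the spectral density is positive and the covariances are summable. Their motivation was simulation, where the covariances have to be estimated and the answer depends on how $p$ compares with $n$. Berk (\cite{Berk}) proved consistency and asymptotic normality of AR spectral estimates for linear processes when $p^3/n\to0$. Later work on fitted autoregressions of growing order includes \cite{ACH, DMG13, Jirak} and, for nonlinear sequences, \cite{WP}. In all of these results the order is much smaller than $n$.

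For other estimates of the TAVC there is a second limit theory, in which the smoothing parameter is a fixed fraction $b$ of the sample size. The estimate then has a random limit, but $\Gamma$ cancels from the studentized mean, and the resulting critical values account for the error in estimating it. This is the principle of standardized time series (\cite{Schruben, GI}) and of fixed-$b$ asymptotics for lag windows (\cite{KV, HV}; see \cite{KF} for recent work). Sun and Kaplan (\cite{SK}) proposed the same approach for vector autoregressive estimates, and the idea of a pivotal limit in this setting is theirs. As far as we are aware, their analysis rests on iterated limits, and convergence of the ordinary Yule--Walker estimate, with all $p\sim bn$ lags fitted, has not been proved.

The arguments used for lag windows do not apply here. A lag window estimate is a quadratic form, and its limit follows from the functional central limit theorem. The AR estimate involves the inverse of a sample covariance matrix that is not close to its mean when $p\sim bn$. It also depends on the periodogram at all frequencies, and unstably so: the underlying orthogonal polynomials can be unbounded even for a positive continuous weight (\cite{Ambroladze}; see also \cite{Denisov}).

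We prove (Theorem \ref{main}) that if $p\to\infty$ and $p/n\to b\in[0,\infty)$, then
\begin{equation}\label{limit}
\Big(\sqrt n(\bar X_n-\mu),\ \hG^2\Big)\Longrightarrow\big(\Gamma W(1),\ \Gamma^2Z_b\big).
\end{equation}
Here $W$ is a standard Brownian motion and $Z_0=1$. For $b>0$, $Z_b$ is a positive, non-degenerate random variable, independent of $W(1)$ and defined by a least squares problem for the Brownian bridge. The result covers every function of a geometrically ergodic Markov chain that has a positive spectral density and a moment of order greater than two.

The proof starts from an exact factorization of $\hG^2$. One factor is given by a Christoffel function, whose behavior is local in frequency (compare \cite{MNT}). The other measures the accumulation of the last partial autocorrelations (compare \cite{Bessonov}). The main step is to show that this second factor is close to one. We do so by deforming the periodogram along a M\"obius flow of the circle. This produces an identity of Freud type (\cite{Freud}), while changing the law of a Gaussian sample only slightly. Lindeberg's method then removes the Gaussian assumption.

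\section{Preliminaries}

Let $\{X_t\}_{t\in\mathbb Z}$ be a real, strictly stationary sequence with covariances $R_k$ and spectral density $S(\lambda)=\sum_kR_ke^{-ik\lambda}$, $\lambda\in[-\pi,\pi]$, so that $\Gamma^2=S(0)$. The estimate below is unchanged by a shift of the data, so we subtract the mean $\mu$ and take $\E X_t=0$. Put $\cF_t=\sigma(X_s:s\le t)$. We make two assumptions.

\begin{itemize}
\item[(A1)] $S(\lambda)>0$ for all $\lambda$.
\item[(A2)] For some $q\in(2,3]$ we have $\E|X_0|^q<\infty$ and $\sum_{k\ge0}k\eta_k<\infty$, where
\[
\eta_k=\big\|\E[X_k|\cF_0]\big\|_{L_q}+\sup_{l\ge k}\big\|\E[X_kX_l|\cF_0]-R_{l-k}\big\|_{L_1}.
\]
\end{itemize}
The sequence $\eta_k$ is non-increasing, so $\eta_k=O(k^{-2})$. Also $|R_k|\le R_0^{1/2}\eta_k$, so $\sum|kR_k|<\infty$. By the mixing inequality of \cite{McLeish}, (A2) holds for every geometrically strongly mixing sequence with a moment of order greater than two. It also holds for a linear process $\sum_{j\ge0}a_j\nu_{t-j}$ with i.i.d.\ innovations in $L_q$ if $\sum_kk(\sum_{j\ge k}a_j^2)^{1/2}<\infty$.

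Let $Y_t=X_t-\bar X_n$ for $1\le t\le n$ and $Y_t=0$ otherwise. Define
\[
\hat R_k=\frac1n\sum_tY_tY_{t+k},\qquad D(z)=\frac1{\sqrt n}\sum_tY_tz^t,\qquad I(\lambda)=|D(e^{i\lambda})|^2 .
\]
The $\hat R_k$ are the Fourier coefficients of the periodogram $I$. Let $\hat b_{k,p}$ solve the Yule--Walker equations $\sum_{k=1}^p\hat b_{k,p}\hat R_{j-k}=\hat R_j$, $1\le j\le p$. The AR estimate of the TAVC is
\[
\hG^2=\frac{\hat R_0-\sum_{k=1}^p\hat b_{k,p}\hat R_k}{\big(1-\sum_{k=1}^p\hat b_{k,p}\big)^2}.
\]
It is well defined for every $p$, even $p\ge n$, unless $Y=0$. In that case we set it equal to one.

An integral without a differential is taken over $z=e^{i\lambda}$ with respect to $d\lambda/2\pi$. A \emph{weight} is an even, continuous function $w\ge0$ with $\log w$ integrable. Let $T=T(w)$ be its Toeplitz matrix of size $p+1$, and put $\hat T=T(I)$. We identify a real polynomial $f$ of degree at most $p$ with its coefficient vector, and write
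\[
\|f\|^2=\int|f|^2,\qquad \langle f,g\rangle_w=\int f\bar gw,\qquad \|f\|_w^2=\langle f,f\rangle_w=f^\top Tf .
\]
Matrix norms are operator norms. Let $\varphi_k$ be the orthonormal polynomials of $w$, with positive leading coefficients, and set
\[
\varphi_k^*(z)=z^k\varphi_k(1/z),\qquad\beta_k=\varphi_k/\varphi_k^*,\qquad B(z)=z\beta_p(z),\qquad e_z=(1,z,\dots,z^p)^\top .
\]
We use three known facts. The first two are in \cite[Chapters 1 and 2]{Simon}, and the third is Baxter's theorem (\cite{Baxter}; see also \cite{DMG}).

\begin{fact}\label{F1}
The polynomial $\varphi_p^*$ is the prediction error filter of order $p$ divided by the root mean squared error. Hence $V(w):=\varphi_p^*(1)^{-2}$ is the TAVC of the AR approximation of $w$, and $\hG^2=V(I)$. The $\varphi_k^*$ have no zeros in $|z|\le1$, and the $\beta_k$ are finite Blaschke products. If $\alpha_k\in(-1,1)$ is the partial autocorrelation at lag $k+1$, then
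\[
\sqrt{1-\alpha_k^2}\,\varphi_{k+1}=z\varphi_k-\alpha_k\varphi_k^*,\qquad
\beta_{k+1}=\frac{z\beta_k-\alpha_k}{1-\alpha_kz\beta_k},\qquad
\prod_{k\ge0}(1-\alpha_k^2)=\frac{\exp\int\log w}{\int w}.
\]
\end{fact}

\begin{fact}\label{F2}
For real $r$, the kernel $K(z,r)=e_z^\top T^{-1}e_r$ satisfies $\langle f,K(\cdot,r)\rangle_w=f(r)$ whenever $\deg f\le p$. The minimum of $\|f\|_w^2$ subject to $f(r)=1$ is $1/K(r,r)$, attained at $K(\cdot,r)/K(r,r)$. Moreover,
\begin{equation}\label{CD}
K(z,r)=\varphi_p^*(z)\varphi_p^*(r)\,\frac{1-B(z)B(r)}{1-zr}.
\end{equation}
\end{fact}

\begin{fact}\label{F3}
If $w=S>0$ and $\sum|R_k|<\infty$, then as $p\to\infty$ the coefficients of $\varphi_p^*$ converge in $\ell_1$ to those of a function with no zeros in $|z|\le1$, and $V(S)\to S(0)$.
\end{fact}

For $0\le r<1$ we have $|B(r)|\le r$, so we may define
\[
\theta(r)=\operatorname{artanh}B(r).
\]
Informally, when $r^p$ is negligible, $\theta(r)$ is to first order the discounted sum $-\sum_{j\ge1}r^j\alpha_{p-j}$. Let $J$ be the matrix that reverses the coordinates, and put $d_r=e_r-Je_r$.

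\begin{lem}\label{repr}
For every weight and $0\le r<1$,
\begin{align}
V&=e^{-2\theta(r)}U(r),\qquad U(r):=\frac{1+r}{1-r}\,\frac{K(r,r)}{K(1,r)^2},\label{factor}\\
\theta'(r)&=\frac{\kappa(r)}{1-r^2},\qquad\kappa(r):=\frac{e_r^\top T^{-1}Je_r}{e_r^\top T^{-1}e_r}\in[-1,1],\label{theta}\\
\log V&=-\log(e_1^\top T^{-1}e_1)+\int_0^1\frac{d_s^\top T^{-1}d_s}{e_s^\top T^{-1}e_s}\,\frac{ds}{1-s^2}.\label{intform}
\end{align}
\end{lem}

\begin{proof}
Since $B(1)=1$ and $e^{2\theta}=(1+B)/(1-B)$, (\ref{factor}) follows from (\ref{CD}). Next, $Je_s=s^pe_{1/s}$, so (\ref{CD}) gives
\[
e_r^\top T^{-1}Je_s=\varphi_p^*(r)\varphi_p^*(s)\frac{B(s)-B(r)}{s-r}.
\]
Letting $s\to r$ and dividing by $K(r,r)$ gives the formula for $\theta'$. The bound $|\kappa|\le1$ follows from $JTJ=T$ and the Cauchy--Schwarz inequality. Finally, the first fraction in the integral in (\ref{intform}) equals $2(1-\kappa(s))$. The integral over $[0,r]$ is therefore $\log\frac{1+r}{1-r}-2\theta(r)$, and (\ref{intform}) follows from (\ref{factor}) as $r\to1$.
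\end{proof}

\section{Finite AR approximations of Gaussian samples}

Let $\cG(M)$ be the class of zero-mean stationary Gaussian sequences with
\[
S\ge1/M,\qquad \sum_k|R_k|+\sum_k|(k+1)R_{k+1}-kR_k|\le M .
\]
For such a sequence, $S\le M$ and $|kR_k|\le M$. The covariance matrix $\Sigma$ of $Y$ has norm at most $M$, and so $\E I(\lambda)\le M$.

In this section the sample comes from a member of $\cG(M)$, \emph{which may depend on $n$}, and $p\le Mn$. The weight is $I$ unless stated otherwise. Constants $C$ and $c$ depend only on $M$ and on any parameters shown as subscripts. All bounds are for sufficiently large $n$.

\subsection{Lower Bounds for the Periodogram}

Write $P_\zeta[\cdot]$ for the Poisson integral at a point $\zeta$ of the unit disc. Put $\gamma=1/20$, $\rho=e^{-1/n}$ and
\[
\omega(\lambda)=(1+n|\lambda|)^\gamma,\qquad v(\lambda)=\exp P_{\rho e^{i\lambda}}[\log I],\qquad N=\sup_\lambda\frac1{v(\lambda)\omega(\lambda)} .
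\]
Let $D_o$ be the outer factor of $D$. Then $|D_o|^2=I$ on the circle, and $|D(\zeta)|^2\le|D_o(\zeta)|^2=\exp P_\zeta[\log I]$ in the disc.

\begin{lem}\label{small}
For every $a\ge1$,
\[
\sup_\lambda\E v(\lambda)^{-a}\le C_a,\qquad \E\sup_\lambda v(\lambda)^{-a}\le C_an,\qquad \E N^a\le C_a .
\]
\end{lem}

\begin{proof}
Fix $\lambda$ and an integer $d\ge1$. For $0\le j\le d$ let $x_j=1+j/d$ and $z_j=e^{-x_j/n+i\lambda}$, and put $D_*=\max_j|D(z_j)|$. We first show that
\begin{equation}\label{ball}
\PP(D_*\le t)\le C_dt^d\qquad(t>0).
\end{equation}
For $y\in\mathbb C^{d+1}$ put $u_t=\sum_jy_jz_j^t$, so that $\sum_jy_jD(z_j)=n^{-1/2}\sum_tY_tu_t$. The Gram matrix of the sequences $(n^{-1/2}z_j^t)_{t=1}^n$ does not depend on $\lambda$. It converges to the Gram matrix of the linearly independent functions $e^{-x_js}$ in $L_2(0,1)$. Hence $n^{-1}\sum_{t=1}^n|u_t|^2\ge c_d|y|^2$.

Let $L$ be the complex subspace on which $\sum_{t=1}^nu_t=0$. It has dimension at least $d$, and on it $\sum Y_tu_t=\sum_{t=1}^nX_tu_t$. Since $S\ge1/M$, the real quadratic form $Q(y)=\E(\re\sum_jy_jD(z_j))^2$ satisfies
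\[
Q(y)+Q(iy)\ge2c_d'|y|^2\qquad(y\in L).
\]
Let $L_-$ be the real span of the eigenvectors of $Q|_L$ with eigenvalues below $c_d'$. Then $L_-\cap iL_-=\{0\}$, so $L_-$ has at most half the real dimension of $L$. Thus at least $d$ eigenvalues are $c_d'$ or more. The corresponding orthonormal eigenvectors give $d$ independent normal variables with variance at least $c_d'$, each bounded in modulus by $\sqrt{d+1}\,D_*$. This proves (\ref{ball}).

By Jensen's inequality,
\[
\exp P_{z_j}[\log^-I]\le\frac{\exp P_{z_j}[\log^+I]}{|D(z_j)|^2}\le\frac{1+P_{z_j}[I]}{|D(z_j)|^2}.
\]
If $|\lambda'-\lambda|\le1/n$, the Poisson kernel at $\rho e^{i\lambda'}$ is at most $C_0$ times the one at $z_j$, where $C_0$ is an absolute constant. Hence
\[
\sup_{|\lambda'-\lambda|\le1/n}v(\lambda')^{-1}\le\Big(\frac{1+\max_jP_{z_j}[I]}{D_*^2}\Big)^{C_0}.
\]
All moments of $P_{z_j}[I]$ are bounded, because $D$ is Gaussian and $\E I\le M$. Taking $d>4aC_0$ in (\ref{ball}), we find that the left side has $a$-th moment at most $C_a$. This proves the first claim. Summing over arcs centered at the points $j/n$ proves the second. It also gives $\E N^a\le C_a\sum_j(1+|j|)^{-a\gamma}$, which proves the third for $a>1/\gamma$, and hence for all $a$.
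\end{proof}

\begin{lem}\label{weighted}
For every real polynomial $f$ of degree at most $p$,
\begin{equation}\label{w1}
\int\frac{|f|^2}{\omega}\le CN\|f\|_I^2,\qquad \|f\|^2\le CN\int|f|^2I\omega,
\end{equation}
and
\begin{equation}\label{w2}
f^\top\hat T^{-1}f\le\int\frac{|f(z/\rho)|^2}{v}.
\end{equation}
In particular, $\PP(\|\hat T^{-1}\|>n^\delta)\to0$ for every $\delta>0$.
\end{lem}

\begin{proof}
The function $h(z)=(3+n(1-z))^{\gamma/2}$ is analytic and has no zeros in $|z|\le1/\rho$. For $\rho\le t\le1/\rho$, $|h(te^{i\lambda})|^2$ is comparable to $\omega(\lambda)$.

The quadratic means of an analytic function increase with the radius. For $s\in\{0,1\}$, apply this to $z^pf(1/z)h(z)^{s-1}$ between the radii $1$ and $1/\rho$, and to $fD_oh^s$ between the radii $\rho$ and $1$. Since $\rho^{-p}\le e^M$, we obtain
\[
\int|f|^2\omega^{s-1}\le C\int|f(\rho z)|^2\omega^{s-1}\le CN\int|f(\rho z)|^2v\,\omega^s\le CN\int|f|^2I\omega^s,
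\]
which is (\ref{w1}). Likewise $\int|g(\rho z)|^2v\le\|g\|_I^2$ for every polynomial $g$. Now
\[
f^\top\hat T^{-1}f=\sup_g\frac{(f^\top g)^2}{\|g\|_I^2},\qquad f^\top g=\int f(z/\rho)\overline{g(\rho z)},
\]
so (\ref{w2}) follows from the Cauchy--Schwarz inequality. It gives $\|\hat T^{-1}\|\le C\sup v^{-1}$, and the last claim follows from Lemma \ref{small}.
\end{proof}

\subsection{The Last Partial Autocorrelations}

We now show that $\theta(1-x/n)$ is small for large $x$, uniformly in $n$. Define
\[
u_r=\frac{K(\cdot,r)}{\sqrt{K(r,r)}},\qquad
H_p(r)=\frac{\beta_p(r)\big(r\beta_p(r)-\alpha_p\big)}{1-r^2\beta_p(r)^2},\qquad
\Lambda(r)=N\int|u_r|^2I\omega .
\]
Since $\|u_r\|_I=1$, (\ref{w1}) gives
\begin{equation}\label{Lam}
c\|u_r\|^2\le\Lambda(r)\le CNn^\gamma .
\end{equation}
The first lemma is deterministic. It describes how $K(r,r)$ changes when the weight is transported by the vector field $\sin\lambda\,\partial_\lambda$.

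\begin{lem}\label{flow}
Let $w$ be a continuously differentiable weight, let $0\le r<1$, and let $k=K(\cdot,r)$. Then
\[
\int|u_r|^2\,\partial_\lambda(w\sin\lambda)=(1-r^2)\Big(\frac{k'(r)}{K(r,r)}+pH_p(r)\Big).
\]
\end{lem}

\begin{proof}
On the circle, $2\sin\lambda\,\partial_\lambda k=(z^2-1)k'(z)$. Integration by parts gives
\[
\int|k|^2\partial_\lambda(w\sin\lambda)=\langle(1-z^2)k',k\rangle_w .
\]
Comparing leading coefficients by means of F\ref{F1}, we see that
\[
(1-z^2)k'(z)+p\sqrt{1-\alpha_p^2}\,\varphi_p(r)\varphi_{p+1}(z)
\]
has degree at most $p$. As $\varphi_{p+1}$ is orthogonal to $k$, the inner product above is the value of this polynomial at $r$, namely
\[
(1-r^2)k'(r)+p\,\varphi_p(r)\big(r\varphi_p(r)-\alpha_p\varphi_p^*(r)\big).
\]
Divide by $K(r,r)$ and use (\ref{CD}).
\end{proof}

For $w=I$ the derivative $\partial_\lambda w$ is of order $n$. The next lemma shows that this factor disappears on taking expectations.

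\begin{lem}\label{mean}
For $0\le r\le1-1/p$,
\begin{equation}\label{Klow}
\E\frac1{(1-r^2)K(r,r)}\le C
\end{equation}
and
\begin{equation}\label{EH}
|\E H_p(r)|\le C\,\frac{1+\E\Lambda(r)}{p(1-r)} .
\end{equation}
\end{lem}

\begin{proof}
By F\ref{F2}, $1/K(r,r)\le\|e_r\|_I^2/\|e_r\|^4$. The expectation of the right side is at most $M/\|e_r\|^2\le2M(1-r^2)$, which proves (\ref{Klow}). The Cauchy--Schwarz inequality gives $|k'(r)|\le\sqrt2\,\|k\|(1-r^2)^{-3/2}$, so
\[
(1-r^2)\frac{|k'(r)|}{K(r,r)}\le\|u_r\|^2+\frac1{(1-r^2)K(r,r)} .
\]
By Lemma \ref{flow} and (\ref{Lam}), it remains to prove that
\begin{equation}\label{goal}
\Big|\E\int|u_r|^2\partial_\lambda(I\sin\lambda)\Big|\le C\,\E\Lambda(r).
\end{equation}

\emph{Gaussian integration by parts.} For $y=(y_0,\dots,y_{n+1})\ne0$, let $F(y)$ be $\log K(r,r)$ for the weight $n^{-1}|\sum y_tz^t|^2$. Define the antisymmetric matrix $A$ by
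\[
(Ay)_s=\tfrac{2s-1}4\,y_{s-1}-\tfrac{2s+1}4\,y_{s+1}.
\]
Then $n^{-1/2}\sum_s(AY)_sz^s=\sin\lambda\,\partial_\lambda D+\frac12D\cos\lambda$. The derivative of the weight at $Y$ in the direction $AY$ is therefore $\partial_\lambda(I\sin\lambda)$, and the integral in (\ref{goal}) equals $-\nabla F(Y)\cdot AY$.

The function $F$ is smooth away from $0$, and $F(ty)=F(y)-2\log t$ for $t>0$. So its first two derivatives are $O(|y|^{-1})$ and $O(|y|^{-2})$. These are integrable, since $Y$ has a density on a space of dimension $n-1\ge3$. Integration by parts gives
\begin{equation}\label{stein}
\E[\nabla F(Y)\cdot AY]=\tfrac12\sum_{s,t}\Xi_{st}\,\E\,\partial_s\partial_tF(Y),\qquad \Xi=A\Sigma+(A\Sigma)^\top .
\end{equation}

\emph{The matrix $\Xi$.} For $1\le s,t\le n$ we have $\Sigma_{st}=R_{s-t}-m_s-m_t+\bar m$, where $m_s=n^{-1}\sum_{j=1}^nR_{s-j}$ and $\bar m$ is the average of the $m_s$. Here $|m_s|\le M/n$ and $\sum_s|m_{s+1}-m_s|\le2M/n$. The other entries of $\Sigma$ vanish.

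Every row and column of $A\Sigma$ has $\ell_1$ norm at most $Cn$. So the entries of $\Xi$ with an index in $\{0,1,n,n+1\}$ have total modulus at most $Cn$. For the remaining entries, put $j=s-t$. The contribution of $R$ to $\Xi_{st}$ is
\[
\tfrac{2s-1}4R_{j-1}-\tfrac{2s+1}4R_{j+1}+\tfrac{2t-1}4R_{j+1}-\tfrac{2t+1}4R_{j-1}
=\tfrac12\big((j-1)R_{j-1}-(j+1)R_{j+1}\big).
\]
The centering terms contribute at most $n|m_{s+1}-m_{s-1}|+n|m_{t+1}-m_{t-1}|+C/n$. Summing over $s$ and $t$ and using the definition of $\cG(M)$, we get
\begin{equation}\label{Xi}
\sum_{s,t}|\Xi_{st}|\le Cn .
\end{equation}

\emph{The second derivatives.} Write $u=u_r$, and let $T_s$ and $T_{st}$ be the first and second partial derivatives of the Toeplitz matrix at $Y$. Then
\[
\partial_s\partial_tF=-u^\top T_{st}u+2u^\top T_s\hat T^{-1}T_tu-(u^\top T_su)(u^\top T_tu).
\]
The symbols of $T_s$ and $T_{st}$ are bounded in modulus by $2\sqrt{I/n}$ and $2/n$. By (\ref{Lam}), the first term is at most $C\Lambda(r)/n$ in modulus. By (\ref{w1}), for every $f$,
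\[
|f^\top T_su|\le\frac2{\sqrt n}\Big(\int\frac{|f|^2}\omega\Big)^{1/2}\Big(\int|u|^2I\omega\Big)^{1/2}\le C\|f\|_I\sqrt{\Lambda(r)/n}.
\]
This bounds the other two terms, so $|\partial_s\partial_tF|\le C\Lambda(r)/n$. Together with (\ref{stein}) and (\ref{Xi}), this proves (\ref{goal}).
\end{proof}

We first apply (\ref{EH}) near $r=0$, to bound a single partial autocorrelation.

\begin{lem}\label{pacf}
If $n^{19/20}\le p\le Mn$, then $\E\alpha_p^2\le Cn^{-3/20}$.
\end{lem}

\begin{proof}
Put $s_k=\E\alpha_k^2$. Since $\int\log I=\int\log v$, F\ref{F1} gives
\[
\sum_k\alpha_k^2\le\log\int I-\int\log v\le\int I+\int v^{-1}.
\]
Hence $\sum_ks_k\le C$ by Lemma \ref{small}.

Let $p/2\le k\le2p$. By (\ref{Lam}) and (\ref{EH}), with $2M$ in place of $M$, we have $|\E H_k(r)|\le Cn^{-9/10}$ for $0\le r\le1/4$. The function $H_k$ is analytic and bounded by $3$ in the disc $|r|\le1/2$. Therefore $|H_k(r)-H_k(0)-rH_k'(0)|\le Cr^2$ for $0\le r\le1/4$. Taking $r=n^{-9/20}$ gives $|\E H_k'(0)|\le Cn^{-9/20}$.

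By F\ref{F1}, $\beta_k(0)=-\alpha_{k-1}$ and $\beta_k'(0)=-(1-\alpha_{k-1}^2)\alpha_{k-2}$. Hence
\[
H_k'(0)=\alpha_{k-1}^2+(1-\alpha_{k-1}^2)\alpha_k\alpha_{k-2}\ge\alpha_{k-1}^2-\tfrac12(\alpha_k^2+\alpha_{k-2}^2),
\]
and so $2s_{k-1}\le s_k+s_{k-2}+Cn^{-9/20}$. It follows that $j\mapsto s_{p+j}+Cn^{-9/20}j^2$ is convex for $|j|\le L:=\lceil n^{3/20}\rceil$. Its value at $0$ is at most its average over this range. Thus $s_p\le C/L+Cn^{-9/20}L^2\le Cn^{-3/20}$.
\end{proof}

\begin{prop}\label{decay}
Let $n^{19/20}\le p\le Mn$ and $1/p\le h\le1$, and suppose that $\varepsilon(h):=(nh)^\gamma/(ph)\le M$. Then
\[
\E\min\{1,\theta(1-h)^2\}\le C\big(\varepsilon(h)+n^{-3/40}\big),\qquad \E\|u_{1-h}\|^2\le C(nh)^\gamma .
\]
\end{prop}

\begin{proof}
Let $G$ be the event $\{|\alpha_p|\le1/2\}$, and put
\[
\Theta=\sup_{0\le r\le1-h}\E[\sinh^2\theta(r);G].
\]
This is finite because $|B(r)|\le r$. We bound $\E\Lambda$ in terms of $\Theta$, and then $\Theta$ in terms of $\E\Lambda$.

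Fix $r=1-h'$ with $h\le h'\le1$, and note that $nh'\ge1/M$. Let $\pi_r=(1-r^2)/|1-rz|^2$. As $|B|=1$ on the circle, (\ref{CD}) gives
\begin{equation}\label{compare}
e^{-2|\theta(r)|}\pi_r|\varphi_p^*|^2\le|u_r|^2\le e^{2|\theta(r)|}\pi_r|\varphi_p^*|^2 .
\end{equation}
The circle is covered by $\{|\lambda|\le h'\}$ and the sets $\{\tau_j\le|\lambda|\le7\tau_j\}$, where $\tau_j=2^jh'\le1$ and $j\ge0$. On the $j$-th set, $\pi_r\le C2^{-j}\pi_{1-\tau_j}$ and $\omega\le C2^{j\gamma}(nh')^\gamma$. Apply (\ref{compare}) at $r$ and at $1-\tau_j$. The integral of $|u_r|^2I$ over the $j$-th set is then at most
\[
\min\big\{1,\,C2^{-j}e^{2|\theta(r)|+2|\theta(1-\tau_j)|}\big\}.
\]
Using $\min\{1,t\}\le t^{1/4}$, we obtain
\[
\Lambda(r)\le CN(nh')^\gamma\sum_j2^{-j/5}e^{|\theta(r)|/2}e^{|\theta(1-\tau_j)|/2}.
\]
Now use $e^{2|\theta|}\le2+4\sinh^2\theta$ and H\"older's inequality with exponents $2,4,4$. This gives $\E[\Lambda(r);G]\le C(nh')^\gamma(1+\Theta)^{1/2}$. By (\ref{Lam}) and Lemma \ref{pacf}, $\E[\Lambda(r);G^c]\le Cn^{1/20-3/40}\le C$. Therefore
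\begin{equation}\label{ELam}
\E\Lambda(r)\le C(nh')^\gamma(1+\Theta)^{1/2}.
\end{equation}

On the other hand, since $|\sinh\theta\cosh\theta|\le\sinh^2\theta+\frac12$,
\[
rH_p(r)=\sinh^2\theta(r)-\alpha_p\sinh\theta(r)\cosh\theta(r)\ge(1-|\alpha_p|)\sinh^2\theta(r)-\tfrac12|\alpha_p| .
\]
Take expectations and use (\ref{EH}), (\ref{ELam}) and Lemma \ref{pacf}. As $\varepsilon(h')\le\varepsilon(h)$, the supremum over $r$ satisfies
\[
\Theta\le C\varepsilon(h)(1+\Theta)^{1/2}+Cn^{-3/40}.
\]
Since $\varepsilon(h)\le M$, this gives first $\Theta\le C$, and then $\Theta\le C(\varepsilon(h)+n^{-3/40})$. The first claim follows because $\PP(G^c)\le Cn^{-3/20}$. The second follows from (\ref{Lam}) and (\ref{ELam}).
\end{proof}

\subsection{The Limit Law at the Origin}

Let $W$ be a standard Brownian motion and let $W^0(s)=W(s)-sW(1)$ be its bridge. Fix $b>0$. For real $g\in L_2(0,b)$, extended by zero, define
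\[
I_\infty(\xi)=\Big|\int_0^1e^{i\xi s}dW^0(s)\Big|^2,\qquad
\hat g(\xi)=\int_0^bg(t)e^{i\xi t}dt,\qquad
\cE(g)=\frac1{2\pi}\int_\R|\hat g|^2I_\infty\,d\xi .
\]
Integrals against $dW^0$ are defined pathwise, by integration by parts. We have $\E I_\infty(\xi)\le1$. Almost surely $I_\infty$ has isolated zeros, so $\cE(g)\in(0,\infty]$ for $g\ne0$. For $f\in C_c^\infty(0,b)$, Plancherel's theorem gives
\begin{equation}\label{time}
\cE(f)=\int_\R\Big(\int_0^1f(t-s)\,dW^0(s)\Big)^2dt .
\end{equation}
Thus $\cE$ is a continuous version of the residual sum of squares of a filter of length $b$.

\begin{lem}\label{dense}
Almost surely, for every $g\in L_2(0,b)$ with $\cE(g)<\infty$ there are $f_j\in C_c^\infty(0,b)$ such that $f_j\to g$ in $L_2$ and $\cE(f_j-g)\to0$.
\end{lem}

\begin{proof}
We use the same formula for $\cE$ on $L_2(\R)$. By Fatou's lemma there is almost surely a sequence $\epsilon\to0$ along which $\epsilon\int_\R I_\infty(\xi)(1+\epsilon^2\xi^2)^{-1}d\xi$ is bounded.

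Let $g_\epsilon$ be the convolution of $g$ with a standard mollifier supported in $[-\epsilon,\epsilon]$. Then $g_\epsilon\to g$ in $L_2$, and $\cE(g_\epsilon-g)\to0$ by dominated convergence. Let $\psi$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$, and put
\[
h_\epsilon(t)=g_\epsilon(t)\big[\psi(t/\epsilon)+\psi((t-b)/\epsilon)\big].
\]
Then $g_\epsilon-h_\epsilon\in C_c^\infty(0,b)$ and $h_\epsilon\to0$ in $L_2$. The quantity $\|h_\epsilon\|_{L_1}+\epsilon\|h_\epsilon'\|_{L_1}$ is at most a constant times the integral of $|g|$ over the points within $4\epsilon$ of $\{0,b\}$, which is $o(\sqrt\epsilon)$. Hence $|\hat h_\epsilon(\xi)|^2\le o(\epsilon)(1+\epsilon^2\xi^2)^{-1}$, and $\cE(h_\epsilon)\to0$ along the chosen sequence.
\end{proof}

\begin{prop}\label{gauss}
Let $0<b<\infty$.
\begin{itemize}
\item[(i)] For each $x\ge2/b$, almost surely $\cE$ has a unique minimizer $g_x$ among the functions $g\in L_2(0,b)$ with $\int_0^bg(t)e^{-xt}dt=1$, and $\int_0^bg_x\,dt\ne0$. The limit
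\begin{equation}\label{Zb}
Z_b=\lim_{x\to\infty}Z_{b,x},\qquad Z_{b,x}=\frac{2\,\cE(g_x)}{x\big(\int_0^bg_x\,dt\big)^2},
\end{equation}
exists in probability, and $0<Z_b<\infty$ almost surely.
\item[(ii)] Suppose that the samples come from members of $\cG(M)$, that $p/n\to b$, and that for some constant $\Gamma^2$ we have $n^{-1}\operatorname{Var}(\sum_{1\le s\le nt}X_s)\to\Gamma^2t$ for all $t\in[0,1]$. Then $(\sqrt n\bar X_n,\hG^2)\Longrightarrow(\Gamma W(1),\Gamma^2Z_b)$.
\end{itemize}
\end{prop}

\begin{proof}
We prove both parts in the setting of (ii), which includes white noise. Constants may now depend on $b$. The interpolated partial sum processes $W_n$ converge in distribution to $\Gamma W$ in $C[0,1]$. Indeed, they are Gaussian, their covariances converge, and their increments have variance at most $M|t-s|$.

Fix $x\ge2/b$ and put $r=1-x/n$. After enlarging $M$ by an amount that depends only on $b$, Proposition \ref{decay} applies with $h=x/n$. It gives
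\begin{equation}\label{tail}
\limsup_{n\to\infty}\E\min\{1,\theta(1-x/n)^2\}\le Cx^{-19/20}.
\end{equation}

\emph{Rescaling.} Let $\mathsf g=K(\cdot,r)/K(r,r)$ and $\cE_n=n/K(r,r)$. Define the step function $g_n(t)=n\,\mathsf g_{\lfloor nt\rfloor}$ from the coefficients of $\mathsf g$. Then
\begin{equation}\label{rescale}
\int_\R g_n(t)r^{\lfloor nt\rfloor}dt=1,\quad
\cE_n=\frac1{2\pi}\int_{-\pi n}^{\pi n}|\mathsf g(e^{i\xi/n})|^2I(\xi/n)\,d\xi,\quad
U(r)=\frac{(1+r)\,\cE_n}{x\big(\int_\R g_n\,dt\big)^2}.
\end{equation}
Moreover, $\|g_n\|_{L_2}^2=\cE_n\|u_r\|^2$ is bounded in probability, by (\ref{Klow}) and Proposition \ref{decay}. All these quantities are functions of $W_n$. By passing to subsequences and using Skorokhod's representation, we may assume that almost surely $W_n\to\Gamma W$ uniformly and $\|g_n\|_{L_2}$ is bounded. This can be done for two values of $x$ at once. We now argue pathwise.

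\emph{Convergence of the minimizers.} Let $f\in C_c^\infty(0,b)$ satisfy the constraint in (i), and put $f_n(z)=n^{-1}\sum_jf(j/n)z^j$. For large $n$ this polynomial has degree at most $p$, and $f_n(r)\to1$. Summation by parts and (\ref{time}) give
\[
n\|f_n\|_I^2=\frac1n\sum_t\Big(\frac1{\sqrt n}\sum_sf\Big(\frac{t-s}n\Big)Y_s\Big)^2\longrightarrow\Gamma^2\cE(f).
\]
Let $\cE_*$ be the infimum of the problem in (i). By F\ref{F2} and Lemma \ref{dense}, $\limsup\cE_n\le\Gamma^2\cE_*$.

Conversely, let $g$ be the weak $L_2$ limit of a subsequence of $g_n$. It is supported in $[0,b]$ and satisfies the constraint. For each $\xi$, along this subsequence, $\mathsf g(e^{i\xi/n})\to\hat g(\xi)$ and $I(\xi/n)\to\Gamma^2I_\infty(\xi)$. By Fatou's lemma, $\Gamma^2\cE(g)\le\liminf\cE_n$. So $g$ is a minimizer, and it is the only one because $\cE$ is strictly convex where it is finite. Consequently $g_n\to g_x$ weakly and $\cE_n\to\Gamma^2\cE(g_x)$.

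\emph{The denominator does not vanish.} Suppose that $\int_0^bg_x\,dt=0$. Then $G(t)=\int_0^tg_x\,ds$ is supported in $[0,b]$, and $\hat g_x=-i\xi\hat G$. Hence $\cE(G)<\infty$, and the symmetric bilinear form of $\cE$ satisfies $\cE(g_x,G)=0$. The function $f=g_x-xG$ satisfies $\int_0^bfe^{-xt}dt=\int_0^b(Ge^{-xt})'dt=0$. Minimality therefore gives $0=\cE(g_x,f)=\cE(g_x)$, which is impossible.

Thus $0<Z_{b,x}<\infty$. By (\ref{rescale}), for any $x,x'\ge2/b$,
\begin{equation}\label{joint}
\big(\sqrt n\bar X_n,\ U(1-x/n),\ U(1-x'/n)\big)\Longrightarrow\big(\Gamma W(1),\ \Gamma^2Z_{b,x},\ \Gamma^2Z_{b,x'}\big).
\end{equation}

\emph{Letting $x\to\infty$.} By (\ref{factor}), $\log U(1-x/n)=\log\hG^2+2\theta(1-x/n)$. So (\ref{tail}) and (\ref{joint}) give
\[
\E\min\{1,(\log Z_{b,x}-\log Z_{b,x'})^2\}\le C\min\{x,x'\}^{-19/20}.
\]
Hence $\log Z_{b,x}$ converges in probability to a finite limit, which completes (i). Part (ii) follows from (\ref{tail}), (\ref{joint}) and the standard approximation theorem for weak convergence (\cite[Theorem 3.2]{Billingsley}).
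\end{proof}

Next we show that the limit is random. The use of alternatives that cannot be told apart from white noise follows an idea of M\"uller (\cite{Muller}).

\begin{prop}\label{random}
For every $b\in(0,\infty)$, the variable $Z_b$ is not almost surely constant.
\end{prop}

\begin{proof}
Suppose that $Z_b=z_0$ almost surely, so that $0<z_0<\infty$. Let $P_n$ be the law of $n$ independent standard normal variables. By Proposition \ref{gauss}, $\hG^2\to z_0$ in $P_n$-probability when $p=\lceil bn\rceil$.

For an integer $L\ge1$ put $m=\lceil n/L\rceil$. Let $Q_{n,L}$ be the law of a Gaussian sample with covariances
\[
R_k=1_{\{k=0\}}+m^{-1}(1-|k|/m)_+ .
\]
This sequence belongs to $\cG(3)$ and has $S(0)=2$. The covariance matrix of the sample is $\Id+\Delta$, where $\Delta\ge0$ and $\tr\Delta^2\le2L$. The relative entropy of $Q_{n,L}$ with respect to $P_n$ is therefore $\frac12\tr(\Delta-\log(\Id+\Delta))\le L/2$. Hence
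\[
Q_{n,L}(A)\log\big(1/P_n(A)\big)\le L/2+\log2
\]
for every event $A$. So $\hG^2\to z_0$ in $Q_{n,L}$-probability for each fixed $L$. The same then holds along some sequence $L_n\to\infty$.

Along that sequence $m=o(n)$, and the variance of a sum of $l$ consecutive terms is $2l+O(m)$. Proposition \ref{gauss} applies with $\Gamma^2=2$ and gives $\hG^2\to2z_0$, a contradiction.
\end{proof}

It remains to treat $b=0$.

\begin{prop}\label{zero}
For a fixed member of $\cG(M)$, if $p\to\infty$ and $p/n\to0$, then $\hG^2\to S(0)$ in probability.
\end{prop}

\begin{proof}
Let $T=T(S)$ and $\Delta=\hat T-T$. A subscript $S$ marks quantities computed from the weight $S$. We claim that for deterministic vectors $x$ and $y$,
\begin{equation}\label{bilinear}
\E|x^\top(\hat T^{-1}-T^{-1})y|\le C\sqrt{p/n}\,\|x\|\,\|y\| .
\end{equation}
For a fixed vector $a$, each coordinate of $\hat Ta$ has the form $n^{-1}Y^\top QY$ with $\sum_{s,t}Q_{st}^2\le n\|a\|^2$. Its variance is therefore at most $C\|a\|^2/n$. The formula for $\Sigma$ in Lemma \ref{mean} gives $|\E\hat R_k-R_k|\le C/n$. Hence $\E\|\Delta a\|^2\le C(p/n)\|a\|^2$.

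Suppose that the coordinates of $f$ are polynomials of degree at most two in the sample. The $L_4$ and $L_2$ norms of such Gaussian polynomials are comparable, so (\ref{w2}) and Lemma \ref{small} give $\E f^\top\hat T^{-1}f\le C\E\|f\|^2$. Apply this to $f=\Delta T^{-1}x$ and to $f=y$. Since $\hat T^{-1}-T^{-1}=-T^{-1}\Delta\hat T^{-1}$, the Cauchy--Schwarz inequality gives (\ref{bilinear}).

Because $|\kappa|\le1$ and $e_r^\top T^{-1}e_r\ge\|e_r\|^2/M$, (\ref{bilinear}) implies that $\E|\kappa(r)-\kappa_S(r)|\le C\sqrt{p/n}$ for all $r$. Put $r_1=1-1/p$. Put $r_0=0$ if $p<n^{19/20}$, and $r_0=1-n/p^2$ otherwise. In both cases $\int_{r_0}^{r_1}(1-r^2)^{-1}dr\le19\log(n/p)$. So by (\ref{theta}),
\[
\E\big|(\theta-\theta_S)(r_1)-(\theta-\theta_S)(r_0)\big|\le C\sqrt{p/n}\,\log(n/p)\longrightarrow0 .
\]
Also $\theta(r_0)\to0$ in probability. In the first case it vanishes, and in the second Proposition \ref{decay} applies with $\varepsilon=(p/n)^{9/10}$.

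For the weight $S$, write $\varphi_p^*=\sum_kc_{k,p}z^k$. By F\ref{F3},
\[
\varphi_p(r)-r^p\varphi_p^*(r)=\sum_kc_{k,p}(r^{p-k}-r^{p+k})\longrightarrow0
\]
uniformly on $[0,1]$, and hence $B_S(r)-r^{p+1}\to0$ uniformly. Thus $\theta_S(r_0)\to0$ and $\theta_S(r_1)$ is bounded. In particular, $\theta(r_1)-\theta_S(r_1)\to0$ in probability.

Finally, $K_S(r_1,r_1)$ is of exact order $p$. So is $|K_S(1,r_1)|$, by (\ref{factor}) and F\ref{F3}. Hence (\ref{bilinear}) gives $U(r_1)/U_S(r_1)\to1$ in probability. By (\ref{factor}), $V(I)/V(S)\to1$ in probability, and $V(S)\to S(0)$ by F\ref{F3}.
\end{proof}

\section{Finite AR approximations of weakly dependent sequences}

We return to a sequence satisfying (A1) and (A2), with $1\le p=O(n)$. Constants may depend on its law and on $\sup p/n$. Let $\{X_t^G\}$ be the zero-mean Gaussian sequence with the same covariances. It belongs to $\cG(M)$ for some $M$.

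The sequence $X^G$ also satisfies (A2). Indeed, the conditional expectation $\tilde X_k$ of $X_k^G$ given its past up to time $0$ is Gaussian. It has the same variance as the best linear predictor of $X_k$, and this variance is at most $\eta_k^2$. The conditional expectation of $X_k^GX_l^G-R_{l-k}$ is $\tilde X_k\tilde X_l-\E\tilde X_k\tilde X_l$, whose $L_1$ norm is at most $2\eta_k^2$.

\subsection{Comparison with the Gaussian Sequence}

The first lemma shows that a relative perturbation of the covariance matrix is amplified only logarithmically.

\begin{lem}\label{stable}
Let $T=T(w)$ have condition number $\chi$. There is a holomorphic function $\Psi$ on the complex matrices $\Delta$ with $\|\Delta\|<1/10$ such that $\Psi(\Delta)=\log V(\tilde w)$ whenever $T^{1/2}(\Id+\Delta)T^{1/2}=T(\tilde w)$ for a weight $\tilde w$. With an absolute constant $C$, it satisfies
\[
|\Psi(\Delta)-\Psi(0)|\le C\|\Delta\|\log(2p\chi).
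\]
\end{lem}

\begin{proof}
Define $\Psi(\Delta)$ as the right side of (\ref{intform}) with $T^{1/2}(\Id+\Delta)T^{1/2}$ in place of $T$. This substitution multiplies each quadratic form by a complex factor within $2\|\Delta\|$ of one. It therefore suffices to bound the unperturbed integral by $C\log(2p\chi)$. We have $\|e_s\|\ge1$, $\|d_s\|^2\le2p^3(1-s)^2$ and $|\kappa|\le1$. So the integrand is at most $\min\{4,\,2\chi p^3(1-s)^2\}/(1-s)$, which gives the bound.
\end{proof}

For $y\in\R^n$ define the norm
\[
[y]=\sup_\lambda\Big|\frac1{\sqrt n}\sum_{t=1}^ny_te^{it\lambda}\Big| .
\]
To bound it we use a martingale inequality that follows from \cite[Proposition 2.1 and Theorem 4.1]{Pinelis}.

\begin{fact}\label{F4}
If $\xi_t$ are martingale differences with values in a space $L_s$, $2\le s<\infty$, and $q\ge2$, then
\[
\Big(\E\Big\|\sum_t\xi_t\Big\|_{L_s}^q\Big)^{2/q}\le C_q\,s\sum_t\big(\E\|\xi_t\|_{L_s}^q\big)^{2/q}.
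\]
\end{fact}

\begin{lem}\label{sup}
For every set $A\subset\{1,\dots,n\}$, $\big(\E[X1_A]^q\big)^{1/q}\le C\sqrt{|A|\log n/n}$.
\end{lem}

\begin{proof}
Write $X_t=\sum_{j\ge0}\xi_{t,j}$, where $\xi_{t,j}=\E(X_t|\cF_{t-j})-\E(X_t|\cF_{t-j-1})$ has $L_q$ norm at most $2\eta_j$. For fixed $j$, the functions $\xi_{t,j}z^t$, $t\in A$, are martingale differences in $L_s$ of the circle. Take $s=\log n$. By Nikolskii's inequality, the supremum of a polynomial of degree at most $n$ is at most an absolute constant times its $L_s$ norm. Apply F\ref{F4} and sum over $j$.
\end{proof}

The next proof uses Lindeberg's replacement method (see \cite{Chatterjee}) on separated blocks. We apply it to a regularized estimate, and at the same time to a smooth substitute for the smallest eigenvalue. The latter allows the regularization to be removed.

\begin{prop}\label{universal}
Let $\phi:\R^2\to\R$ be bounded, with three bounded continuous derivatives. The values of $\E\phi(\sqrt n\bar X_n,\log\hG^2)$ for $X$ and for $X^G$ differ by $o(1)$.
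\end{prop}

\begin{proof}
Put $\delta=(q-2)/40$ and $\epsilon=n^{-\delta}$, and fix an integer $m>4/\delta$. For $y\in\R^n$ let $D_y=n^{-1/2}\sum_t(y_t-\bar y)z^t$, so that $|D_y|\le2[y]$ on the circle. Define
\[
T_y=T(|D_y|^2+\epsilon),\qquad\Psi_1(y)=\log V(|D_y|^2+\epsilon),\qquad
\Psi_2(y)=\log\frac{\tr T_y^{-m}}{(p+1)n^{m\delta/4}} .
\]
Let $\Phi(y)=\psi(\sqrt n\bar y,\Psi_1(y),\Psi_2(y))$, where $\psi:\R^3\to\R$ is any bounded function with three bounded continuous derivatives. We first show that
\begin{equation}\label{lind}
\E\Phi(X)-\E\Phi(X^G)\longrightarrow0 .
\end{equation}

\emph{Derivatives.} Let $[y]\le2n$ and $u\in\R^n$. The matrix $T_{y+\tau u}$ is a quadratic polynomial in $\tau$, which we extend to complex $\tau$. We have
\[
|2\re(\bar D_yD_u)|\le\frac{2[u]}{\sqrt\epsilon}(|D_y|^2+\epsilon),\qquad |D_u|^2\le\frac{4[u]^2}\epsilon(|D_y|^2+\epsilon).
\]
Hence $T_{y+\tau u}=T_y^{1/2}(\Id+\Delta)T_y^{1/2}$ with $\|\Delta\|\le2a+4a^2$, where $a=|\tau|[u]/\sqrt\epsilon$. The condition number of $T_y$ is at most $Cn^3$. For $\|\Delta\|\le1/2$, H\"older's inequality for Schatten norms gives
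\[
\big|\tr T_{y+\tau u}^{-m}-\tr T_y^{-m}\big|\le\big((1+2\|\Delta\|)^m-1\big)\tr T_y^{-m}.
\]
Together with Lemma \ref{stable}, this shows that $\Psi_1(y+\tau u)$ and $\Psi_2(y+\tau u)$ extend holomorphically to a disc $|\tau|\le c\sqrt\epsilon/[u]$, on which they vary by at most $C\log n$. Cauchy's estimates and the chain rule give
\begin{equation}\label{deriv}
|\partial_u^j\Phi(y)|\le C(n^\delta[u])^j,\qquad j=1,2,3,\quad[y]\le2n .
\end{equation}
By polarization, the partial derivatives satisfy $|\partial_s\Phi|\le Cn^{\delta-1/2}$ and $|\partial_s\partial_t\Phi|\le Cn^{2\delta-1}$ there. Moreover, for $[y]\le n$ and all $u$,
\begin{equation}\label{taylor}
\big|\Phi(y+u)-\Phi(y)-\partial_u\Phi(y)-\tfrac12\partial_u^2\Phi(y)\big|\le C(n^\delta[u])^q .
\end{equation}
This is Taylor's formula if $n^\delta[u]\le1$. Otherwise it follows by bounding each term separately.

\emph{Replacement.} Divide $\{1,\dots,n\}$ alternately into blocks of length $\ell=\lceil n^{1/2}\rceil$ and gaps of length $\ell'=\lceil n^{2/5}\rceil$, the last piece being possibly shorter. Each coordinate of every random vector $y$ below has second moment at most $R_0$. Since $[y]^2\le\sum y_t^2$, we have $\PP([y]>n)\le R_0/n$.

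The gaps contain $O(n^{9/10})$ points. By (\ref{deriv}) and Lemma \ref{sup}, setting $X$ to zero on them changes $\E\Phi$ by $O(n^{\delta-1/20}\sqrt{\log n})=o(1)$.

Next replace the blocks of $X$ one at a time, from last to first, by centered Gaussian vectors with the same covariance matrices. These vectors are independent of each other and of $X$. At a given step, let $u$ and $u'$ be the old and new block, and let $y$ be the current vector with that block set to zero. Then $y$ depends only on the later Gaussian blocks and on values of $X$ at least $\ell'$ steps before the block.

On the event $\{[y]\le n\}$, expand $\Phi(y+u)$ and $\Phi(y+u')$ by (\ref{taylor}). Given $y$, the first and second conditional moments of the coordinates of $u$ differ from those of $u'$ by at most $\eta_{\ell'}\le Cn^{-4/5}$ in $L_1$. Using Lemma \ref{sup} for $X$ and for $X^G$, we obtain
\[
|\E\Phi(y+u)-\E\Phi(y+u')|\le C\Big(n^{-1}+\big(\ell n^{\delta-1/2}+\ell^2n^{2\delta-1}\big)n^{-4/5}+\big(n^{\delta-1/4}\sqrt{\log n}\big)^q\Big).
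\]
There are $O(n^{1/2})$ blocks, so the total error is
\[
O\big(n^{2\delta-3/10}+n^{q\delta-(q-2)/4}(\log n)^{q/2}\big)=o(1).
\]
The same argument applies to $X^G$ and leads to the same independent Gaussian blocks. This proves (\ref{lind}).

\emph{Removing the regularization.} By Lemma \ref{weighted}, $\PP(\Psi_2(X^G)\le0)\to1$. Taking $\psi$ in (\ref{lind}) to be a cutoff in its third argument, we get $\PP(\Psi_2(X)\le1)\to1$. So for either sample $y$, with probability tending to one, $[y]\le n$ and
\[
\|T_y^{-1}\|\le\big(e(p+1)\big)^{1/m}n^{\delta/4}\le n^{\delta/2}.
\]
On this event $\hat T=T_y^{1/2}(\Id-\epsilon T_y^{-1})T_y^{1/2}$ is invertible, so $Y\ne0$. Lemma \ref{stable} gives $|\log\hG^2-\Psi_1(y)|\le Cn^{-\delta/2}\log n$. The proposition now follows from (\ref{lind}) with $\psi=\phi$.
\end{proof}

\subsection{The Limit Law and Confidence Intervals}

Put $Z_0=1$, and for $b>0$ let $Z_b$ be given by (\ref{Zb}).

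\begin{thm}\label{main}
Let $\{X_t\}$ be strictly stationary with mean $\mu$, and let $\{X_t-\mu\}$ satisfy (A1) and (A2). If $p\to\infty$ and $p/n\to b\in[0,\infty)$, then
\[
\Big(\sqrt n(\bar X_n-\mu),\ \hG^2\Big)\Longrightarrow\big(\Gamma W(1),\ \Gamma^2Z_b\big).
\]
The variable $Z_b$ is positive, finite and independent of $W(1)$, and its law depends only on $b$. It is almost surely constant if and only if $b=0$.
\end{thm}

\begin{proof}
For $X^G$, the convergence is Proposition \ref{gauss} if $b>0$ and Proposition \ref{zero} if $b=0$. Proposition \ref{universal} transfers it to $X$. The variable $Z_b$ is a function of the bridge $W^0$, which is independent of $W(1)$. The last claim is Proposition \ref{random}.
\end{proof}

Let $F_b$ be the distribution function of $W(1)/\sqrt{Z_b}$. It is a scale mixture of centered normal laws, so it is symmetric, continuous and strictly increasing.

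\begin{cor}\label{ci}
Let $\{X_t\}$ be as in Theorem \ref{main}, and let $p\to\infty$ with $p=O(n)$.
\begin{itemize}
\item[(i)] $\hG^2\to\Gamma^2$ in probability if and only if $p/n\to0$.
\item[(ii)] For $0<a<1$, the interval
\[
\bar X_n\pm F_{p/n}^{-1}(1-a/2)\,\hG/\sqrt n
\]
contains $\mu$ with probability tending to $1-a$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{main} also holds along subsequences of sample sizes, and every subsequence has a further subsequence on which $p/n$ converges. This gives (i).

For (ii), it suffices for the same reason to show that $F_{b_j}\Longrightarrow F_b$ whenever $b_j>0$ and $b_j\to b<\infty$. Consider independent standard normal data. Choose increasing $n_j$ so large that $p_j=\lceil b_jn_j\rceil\ge j$ and the law of the studentized mean for $(n_j,p_j)$ is within L\'evy distance $1/j$ of $F_{b_j}$. Since $p_j/n_j\to b$, these laws converge to $F_b$, and hence so do the $F_{b_j}$.
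\end{proof}

\begin{rem}
The critical values do not require solving the variational problem in (\ref{Zb}). Since $F_b$ is the same for every sequence, they can be simulated by applying the Yule--Walker estimate to independent normal data.
\end{rem}

\begin{rem}
A simulation is rarely started in equilibrium. Suppose that $X'$ agrees with the stationary sequence $X$ after an almost surely finite time. Then $[X'-X]=O_P(n^{-1/2})$, so $\Phi(X')-\Phi(X)\to0$ in probability by (\ref{deriv}). The rest of the proof of Proposition \ref{universal} is unchanged. By coupling, Theorem \ref{main} and Corollary \ref{ci} therefore hold from every initial distribution for a function of a Harris ergodic chain whose stationary version satisfies (A1) and (A2).
\end{rem}

\section{Conclusion}

The Yule--Walker estimate of the TAVC has a limit law whenever the order tends to infinity and its ratio to the sample size has a finite limit. After division by $\Gamma^2$, this law depends only on the limiting ratio. The convergence at the origin that \cite{DMG} established for known covariances survives their estimation for all orders $p=o(n)$ that tend to infinity, and it fails for all proportional orders. In the proportional case, valid intervals for the steady-state mean are obtained by replacing normal quantiles with those of $F_{p/n}$.

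The results concern deterministic orders, scalar sequences and the Yule--Walker fit. We have not found a closed form for the law of $Z_b$. Orders selected from the data, vector autoregressions, and spectral densities with zeros are not covered.

\end{document}
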